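\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\mH}{\mathscr H}
\newcommand{\bu}{\bar u}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1:}}

\title{An integral test for first order necessary conditions in the optimal
control of forward-backward stochastic Volterra integral equations}
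\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary conditions with a single adjoint system are studied for decoupled
forward-backward stochastic Volterra integral equations with controlled
diffusion and an arbitrary control region. The coefficients are continuously
differentiable, with bounded derivatives in the state equation and derivatives
of linear growth in the cost. Wang and Zhang proved a variational inequality on
the adjacent cone of the control region. We extend it, under the same
hypotheses, to a larger cone. When the derivatives have a concave modulus of
continuity $\omega$, an integral test determines exactly which pointwise rates
in this inequality are valid for all such problems. In particular, the
inequality always holds on the contingent cone if and only if
$\int_0^1\omega(r)^2r^{-1}dr<\infty$. For $\alpha$-H\"older derivatives we also
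prove Pontryagin's inequality on bounded parts of the control region, up to a
finite random multiple of the change of the diffusion coefficient raised to the
power $\min\{2\alpha,1\}$. This power is optimal.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\Prob)$ carrying a
scalar Brownian motion $W$, with augmented filtration $\{\cF_t\}_{t\le T}$. In
the classical stochastic control problem one minimizes an expected cost subject
to
\begin{equation}\label{sde}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),
\end{equation}
over adapted controls with values in a region $U\subset\R^l$. If $U$ is not
convex and $\sigma$ depends on $u$, there are two standard ways to obtain
necessary conditions.

The first is spike variation, which gave Peng's maximum principle \cite{Peng}.
It was carried over to forward-backward differential systems in
\cite{Yong10,Wu,Hu,HJX}; see \cite{Li,HLW} for recent work on delays and
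quadratic generators. Forward Volterra equations were treated by Wang
\cite{Wang}, Wang and Yong \cite{WY} and Hamaguchi \cite{Ham}. This method uses
second derivatives of the coefficients and second order adjoint processes. The
second way is to move the control in directions tangent to $U$. It needs one
derivative and one adjoint system; see Wang and Zhang \cite{WZ}, Frankowska,
Zhang and Zhang \cite{FZZ}, and, in infinite dimensions, Frankowska and Zhang
\cite{FZ}.

We consider the forward-backward stochastic Volterra integral equation (FBSVIE)
\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=\varphi(t)+\int_0^tb(t,s,X(s),u(s))\,ds
 +\int_0^t\sigma(t,s,X(s),u(s))\,dW(s),\\
Y(t)&=\psi(t,X(T))+\int_t^Tg(t,s,X(s),Y(s),Z(t,s),u(s))\,ds
 -\int_t^TZ(t,s)\,dW(s),
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(s,X(s),Y(s),Z(0,s),u(s))\,ds+h(X(T),Y(0))\Big].
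\end{equation}
Control of such systems with convex $U$ was studied by Shi, Wang and Yong
\cite{SWY}, who built on the duality theory of Yong \cite{Yong08}. The main
theorem of \cite{WZ} allows $U$ to be any closed set. It says that, for $C^1$
coefficients, an optimal control $\bu$ satisfies
\begin{equation}\label{WZ}
\ip{\mH_u(s)}{v}\ge0\qquad\text{for all }v\in T^b_U(\bu(s)),\quad\text{a.e.}
\end{equation}
Here $\mH_u$ is the control gradient of the Hamiltonian and $T_U^b$ is the
adjacent cone. A direction belongs to this cone only if $U$ follows it at
\emph{every} small scale. For deterministic problems, Pontryagin's principle
gives \eqref{WZ} on the contingent cone, for which \emph{one sequence} of scales
suffices. It is natural to ask whether this remains true with a controlled
diffusion, and how much the first order adjoint system can say when the
smoothness of the coefficients lies between $C^1$ and $C^2$.

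To answer these questions we study the quantity
\begin{equation}\label{theta}
\theta_r(s):=\frac1r\sup\big\{\ip{\mH_u(s)}{\bu(s)-u}:\ u\in U,\
|u-\bu(s)|<r\big\},\qquad r>0.
\end{equation}
It measures the failure of the variational inequality at scale $r$. Our results
hold for any nonempty $U$ under the hypotheses (H1)--(H2) of \cite{WZ}, which
are recalled in Section 3.

First, $\theta_r\to0$ in $L^2(ds\otimes d\Prob)$. Hence \eqref{WZ} holds for
every direction that $U$ follows on a set of dyadic scales of positive lower
density. This can force $\mH_u=0$ in regions whose adjacent cones are all
trivial.

Second, suppose that the derivatives of the coefficients have a concave modulus
of continuity $\omega$. Let $\eta$ be a positive nondecreasing function with
$\eta(0+)=0$ and $\eta(r)/r$ nonincreasing. Our main result is that
$\theta_r=O(\eta(r))$ holds a.e.\ for all such problems if and only if
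\begin{equation}\label{test}
\int_0^1\big(\max\{a\in[0,1]:\ c\,a\,\eta(r)\le\omega(ar)\}\big)^2\,
\frac{dr}r<\infty\qquad\text{for some }c>0.
\end{equation}
Moreover, \eqref{WZ} holds on the contingent cone for all such problems if and
only if $\int_0^1\omega(r)^2r^{-1}dr<\infty$. So the contingent version of
\eqref{WZ} is false for $C^1$ coefficients, already for a scalar equation
\eqref{sde}, and it is true for $C^{1,\alpha}$ coefficients.

Third, we compare $\bu(s)$ with control values that need not be near it. For
$C^1$ coefficients, Pontryagin's inequality holds among all values that leave
the diffusion coefficient unchanged. For $C^{1,\alpha}$ coefficients it holds on
bounded parts of $U$ with an error $O(\varrho^{\min\{2\alpha,1\}})$, where
$\varrho$ is the change of the diffusion coefficient and the implied constant is
random. The exponent is optimal. The first of these statements is of a classical
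type; see Xu \cite{Xu} for forward-backward differential systems with
uncontrolled diffusion. We know of no earlier published version of the H\"older
statement or of the test \eqref{test}, even for \eqref{sde}.

Here is the heuristic behind \eqref{test}. Changing the control by $r$ on a set
of measure $a^2$ moves the state by about $ar$. The linearization error is then
about $ar\,\omega(ar)$. If $\theta_r>\eta(r)$ on that set, the first order gain
is $a^2r\eta(r)$. Optimality therefore bounds $a$, and the Borel--Cantelli lemma
leads to \eqref{test}.

Two difficulties have to be overcome. The sets in question are random and the
adjoint processes are only square integrable, so a weighted estimate of the
remainder is needed. We obtain it by the factorization argument of Maurey
\cite{Mau} and Rubio de Francia \cite{RdF}. For the converse, a control must be
shown to be optimal against adapted competitors that combine infinitely many
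scales. We do this with explicit verification functions.

Section 2 contains notation and three auxiliary lemmas. The results are stated
in Section 3, together with examples, and are proved in Section 4.

\section{Some preliminaries}

For $A\subset[0,T]\times\Omega$, $|A|$ is its measure under $ds\otimes d\Prob$,
and ``a.e.'' refers to this measure. Sample points are never displayed. Adapted
processes are taken in progressively measurable versions, jointly measurable in
any parameter. We write $\E_s=\E[\,\cdot\,|\cF_s]$ and use continuous versions
of martingales. The space of square integrable adapted processes is
$L^2_{\mathbb F}$. Let $\nu_0$ and $\nu_T$ be Lebesgue measure on $[0,T]$ plus a
unit mass at $0$ and at $T$, respectively.

\begin{definition}
Let $u\in U\subset\R^l$. The \emph{adjacent cone} $T^b_U(u)$ consists of the $v$
with $\lim_{r\downarrow0}\dist(u+rv,U)/r=0$. The \emph{contingent cone}
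$T^B_U(u)$ is defined with $\liminf$ in place of $\lim$. The \emph{density cone}
$T^d_U(u)$ consists of the $v$ such that, for each $\eps>0$, the set
\[
N_\eps(v):=\{j\ge1:\ \dist(u+rv,U)<\eps r\text{ for some }
r\in(2^{-j-1},2^{-j}]\}
\]
satisfies $\liminf_{n\to\infty}n^{-1}\#(N_\eps(v)\cap[1,n])>0$.
\end{definition}

Clearly $T^b_U\subset T^d_U\subset T^B_U$. The cones $T^b_U$ and $T^B_U$ are
standard \cite{AF}. When they coincide, tangent and normal cones to sets of
$U$-valued functions in Lebesgue spaces have been studied in \cite{AF,MW}. We
make no such assumption.

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ that vanishes exactly at $0$. A \emph{gauge} is a nondecreasing
function $\eta:(0,1]\to(0,\infty)$ such that $\eta(r)/r$ is nonincreasing. For
such a pair put
\[
\mu(r):=\max\{a\in[0,1]:\ a\eta(r)\le\omega(ar)\},\qquad
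I(\omega,\eta):=\int_0^1\mu(r)^2\,\frac{dr}r .
\]
\end{definition}

Gauges are continuous, and positive constants are gauges. Since $\omega(x)/x$ is
nonincreasing,
\begin{equation}\label{mu}
a\eta(r)\le\omega(ar)\iff a\le\mu(r),\qquad a\in[0,1].
\end{equation}
In particular $\mu$ is Borel measurable.

\begin{lemma}\label{select}
Let $\Phi_1(s,u),\dots,\Phi_n(s,u)$ be real valued, progressively measurable for
fixed $u$, and continuous in $u\in\R^l$. Let $A$ be the set on which some
$u\in U$ satisfies $\max_j\Phi_j(s,u)<0$. Then $A$ is progressively measurable,
and on $A$ such a $u$ can be chosen progressively measurably.
\end{lemma}

\begin{proof}
Take a dense sequence in $U$ and select its first member that satisfies the
strict inequalities.
\end{proof}

The next lemma is the Hahn--Banach argument of factorization theory
\cite{Mau,RdF}.

\begin{lemma}\label{factor}
Let $(S_i)$ be a family of nonnegative numbers and $(Q_i)$ a family of
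nonnegative elements of $L^2(\Omega)$. Suppose that
$\sum_jS_{i_j}\le C\|\sum_jQ_{i_j}\|_{L^2}$ for every finite list of indices,
repetitions allowed. Then there is $w\ge0$ in $L^2(\Omega)$ with
$S_i\le\E[wQ_i]$ for all $i$.
\end{lemma}

\begin{proof}
By homogeneity and continuity, $\sum c_iS_i\le C\|\sum c_iQ_i\|_{L^2}$ for all
finitely supported $c_i\ge0$. The set
$\mathcal W=\{w\ge0:\|w\|_{L^2}\le C\}$ is convex and weakly compact, so it
suffices to treat finitely many indices. If the compact convex set
$\{(\E[wQ_i]-S_i)_i:w\in\mathcal W\}$ missed the nonnegative orthant, strict
separation would give $c_i\ge0$ with
\[
0>\sup_{w\in\mathcal W}\sum c_i(\E[wQ_i]-S_i)
=C\Big\|\sum c_iQ_i\Big\|_{L^2}-\sum c_iS_i .
\]
This is a contradiction.
\end{proof}

The following is the a priori estimate of \cite[Proposition 3.2]{BDHPS}, applied
after multiplication by the indicator of an event in $\cF_s$.

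\begin{lemma}\label{bsde}
Let $1<\kappa\le2$. Let $(\mathsf y,\mathsf z)$ be a square integrable adapted
solution of
$\mathsf y(r)=\mathsf y(T)+\int_r^T\mathsf g\,dr'-\int_r^T\mathsf z\,dW$ on
$[s,T]$, where $|\mathsf g|\le\mathsf g_0+L|\mathsf z|$ and
$0\le\mathsf g_0\in L^2_{\mathbb F}$. Then
\[
|\mathsf y(s)|^\kappa+\E_s\Big(\int_s^T|\mathsf z|^2dr\Big)^{\kappa/2}
\le C(\kappa,L,T)\,\E_s\Big[|\mathsf y(T)|^\kappa
+\Big(\int_s^T\mathsf g_0\,dr\Big)^\kappa\Big].
\]
\end{lemma}

\section{Optimal control problems and maximum principles}

In \eqref{state}, $X$ takes values in $\R^n$, and $Y,Z$ take values in $\R^m$.
Let $U\subset\R^l$ be nonempty, and let $\cU_{ad}$ be the set of $U$-valued
elements of $L^2_{\mathbb F}$. For a coefficient $F$, we write $\zeta$ for the
list of its state and control variables, and $DF$ for the derivative in $\zeta$.
The control variable ranges over $\R^l$. The first two hypotheses are those of
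\cite{WZ}, with the measurability and integrability conventions made explicit.

\medskip\noindent\textbf{(H1)}
The process $\varphi$ is adapted and continuous in mean square. The maps
$b,\sigma,g,\psi$ are jointly measurable, $b,\sigma,g$ are progressively
measurable in $s$, and $\psi(t,x)$ is $\cF_T$-measurable. Each of these four
maps $F$ is $C^1$ in $\zeta$, with $|DF|\le L$. Replacing $t$ by $t'$ changes
$F$ by at most $\varpi(|t-t'|)(1+|\zeta|)$, where $\varpi$ is a fixed modulus of
continuity. Finally,
\[
\sup_{t}\E\Big[|\psi(t,0)|^2
+\Big(\int_0^T(|b(t,s,0)|+|g(t,s,0)|)\,ds\Big)^2
+\int_0^T|\sigma(t,s,0)|^2ds\Big]<\infty .
\]

\noindent\textbf{(H2)}
The map $f$ is progressively measurable, $h$ is $\cF_T$-measurable, and both are
integrable at $\zeta=0$. Both are $C^1$ in $\zeta$, with derivatives bounded by
$L(1+|\zeta|)$.

\medskip
Some statements also use the following hypothesis, in which $\omega$ is a
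modulus.

\medskip\noindent\textbf{(H3)}
For $F=b,\sigma,g,\psi,f,h$, one has
$|DF(\zeta)-DF(\zeta')|\le L\omega(|\zeta-\zeta'|)$ whenever
$|\zeta-\zeta'|\le1$, uniformly in the other variables.

\medskip
Under (H1), for each $u\in\cU_{ad}$ there is a unique adapted solution of
\eqref{state} for which the equations hold for every $t$, $X$ and $Y$ are
continuous in mean square, and $\sup_t\E\int_t^T|Z(t,s)|^2ds<\infty$; see
\cite[Section 3]{WZ}. By (H2), the cost \eqref{cost} is finite.

\medskip\noindent\textbf{Problem (C).} Minimize $J$ over $\cU_{ad}$.

\medskip
Let $\bu$ be optimal, with state $(\bar X,\bar Y,\bar Z)$. Derivatives such as
$b_x(t,s)$, $g_z(t,s)$, $f_y(s)$ and $h_x$ are evaluated along this solution.
The adjoint system has unknowns $\xi(t,s)$ for $t\le s$ and $p(t,s),q(t,s)$ for
$s\le t$, all adapted in $s$:
\begin{equation}\label{adj}
\left\{\begin{aligned}
\xi(t,s)&=\xi(t,t)+\int_t^s\big[g_z(t,r)^\top\xi(t,r)
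 +\one_{\{t=0\}}f_z(r)\big]dW(r),\\
\xi(0,0)&=\E h_y,\qquad
\xi(s,s)=f_y(s)+\int_{[0,s]}g_y(t,s)^\top\xi(t,s)\,\nu_0(dt),\\
p(t,s)&=p(t,t)-\int_s^tq(t,r)\,dW(r),\qquad
p(T,T)=h_x+\int\psi_x(t)^\top\xi(t,T)\,\nu_0(dt),\\
p(s,s)&=f_x(s)+\int_{[0,s]}g_x(t,s)^\top\xi(t,s)\,\nu_0(dt)\\
&\qquad+\int_{[s,T]}\big[b_x(t,s)^\top p(t,s)
 +\sigma_x(t,s)^\top q(t,s)\big]\nu_T(dt).
\end{aligned}\right.
\end{equation}
The equations for $\xi(s,s)$ and $p(s,s)$ are required for almost every
$s\in(0,T)$. This is the adjoint system of \cite{WZ} after conditioning. In the
notation used there, $\xi(0,s)=\E_s\lambda(0)$ and $\xi(t,s)=\E_s\xi(t)$ for
$t>0$, while $(p(T,\cdot),q(T,\cdot))$ is the pair $(\mu,\nu)$ and
$p(t,s)=\E_sp(t)$ for $t<T$. Solvability is checked in Lemma \ref{solv}.

Let $\Delta F(\cdot,u)$ be the change of $F$ when $\bu(s)$ is replaced by $u$
and the optimal state is kept. For example,
$\Delta\sigma(t,s,u)=\sigma(t,s,\bar X(s),u)-\sigma(t,s,\bar X(s),\bu(s))$.
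Define
\begin{align*}
\mH(s,u)&:=\Delta f(s,u)+\int_{[0,s]}\ip{\xi(t,s)}{\Delta g(t,s,u)}\,\nu_0(dt)\\
&\qquad+\int_{[s,T]}\big[\ip{p(t,s)}{\Delta b(t,s,u)}
 +\ip{q(t,s)}{\Delta\sigma(t,s,u)}\big]\nu_T(dt),\\
\varrho(s,u)&:=\sup_{t\in[s,T]}|\Delta\sigma(t,s,u)|\ \le\ L|u-\bu(s)| .
\end{align*}
Thus $\mH$ is the Hamiltonian, normalized by $\mH(s,\bu(s))=0$. Its gradient in
$u$ at $\bu(s)$ is the process $\mH_u\in L^2_{\mathbb F}$ of \eqref{WZ}. The
quantity \eqref{theta} satisfies $0\le\theta_r\le|\mH_u|$, and $r\theta_r$ is
nondecreasing in $r$.

\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bu$ be optimal.
\begin{enumerate}
\item[\rm(i)] $\E\int_0^T\theta_r(s)^2ds\to0$ as $r\downarrow0$. Moreover, a.e.,
\begin{equation}\label{dens}
\ip{\mH_u(s)}{v}\ge0\qquad\text{for all }v\in T^d_U(\bu(s)).
\end{equation}
\item[\rm(ii)] Assume also {\rm(H3)}. There is an a.e.\ finite adapted process
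$K$ such that, for every gauge $\eta$ with $I(\omega,\eta)<\infty$,
\begin{equation}\label{rate}
\limsup_{r\downarrow0}\frac{\theta_r(s)}{\eta(r)}\le K(s)\qquad\text{a.e.}
\end{equation}
\end{enumerate}
\end{theorem}

Say that a property \emph{holds in the class $C^{1,\omega}$} if it holds a.e.\
for every optimal control of every problem satisfying (H1)--(H3).

\begin{theorem}\label{T2}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[\rm(i)] Let $\eta$ be a gauge with $\eta(0+)=0$. The property
``$\theta_r(s)=O(\eta(r))$ as $r\downarrow0$'' holds in the class $C^{1,\omega}$
if and only if $I(\omega,c\eta)<\infty$ for some $c>0$.
\item[\rm(ii)] The property
\begin{equation}\label{cont}
\ip{\mH_u(s)}{v}\ge0\qquad\text{for all }v\in T^B_U(\bu(s))
\end{equation}
holds in the class $C^{1,\omega}$ if and only if
$\int_0^1\omega(r)^2r^{-1}dr<\infty$.
\end{enumerate}
In either part, if the integral condition fails, there is a problem in the class
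for which the property fails almost everywhere. It has a scalar state equation
\eqref{sde}, deterministic coefficients, a convex terminal cost and a compact
region $U\subset\R^3$.
\end{theorem}

\begin{theorem}\label{T3}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bu$ be optimal.
\begin{enumerate}
\item[\rm(i)] Almost everywhere, $\mH(s,u)\ge0$ for all $u\in U$ with
$\varrho(s,u)=0$.
\item[\rm(ii)] Assume also {\rm(H3)} with $\omega(r)=r^\alpha$, $0<\alpha\le1$.
For each $R>0$ there is an a.e.\ finite adapted process $K_R$ such that, a.e.,
\begin{equation}\label{glob}
\mH(s,u)\ge-K_R(s)\,\varrho(s,u)^{\min\{2\alpha,1\}}
\qquad\text{for all }u\in U\text{ with }|u-\bu(s)|<R.
\end{equation}
\end{enumerate}
\end{theorem}

The proofs are in Section 4.

\begin{example}
Condition \eqref{dens} is strictly stronger than \eqref{WZ}. Let
$U=\{0\}\cup\{\pm2^{-j}:j\ge0\}$. Every adjacent cone of $U$ is $\{0\}$, so
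\eqref{WZ} excludes no control. But $T^d_U(0)=\R$, so \eqref{dens} forces
$\mH_u=0$ a.e.\ on $\{\bu=0\}$. For instance, let $dX=u\,dW$, $X(0)=0$ and
$f=u$, with any deterministic $h(x)$ satisfying (H2). The control $0$ has
$\mH_u=1$ and is excluded.
\end{example}

\begin{example}
Let $\omega(r)=r^\alpha$ with $0<\alpha<1$, and let
$\eta(r)=r^\alpha\log^\beta(c_0/r)$, which is a gauge for large $c_0$. For the
gauge $c\eta$,
\[
\mu(r)=\min\big\{1,\,(c\log^\beta(c_0/r))^{-1/(1-\alpha)}\big\}.
\]
Consider the property that, for some finite $K'(s)$,
\[
\ip{\mH_u(s)}{u-\bu(s)}\ge-K'(s)\,|u-\bu(s)|^{1+\alpha}
\log^\beta\frac1{|u-\bu(s)|},\qquad u\in U,\quad0<|u-\bu(s)|\le\tfrac12 .
\]
By Theorem \ref{T2}(i), it holds in the class $C^{1,\omega}$ exactly when
$\beta>(1-\alpha)/2$. In particular the logarithm cannot be omitted. For
$\alpha=1$ it can be omitted, since $\eta(r)=2r$ gives $\mu=0$. At the other
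end, let $\omega(r)=\log^{-\beta}(1/r)$ near $0$, with $\beta>0$. Then
\eqref{cont} holds in the class exactly when $\beta>1/2$.
\end{example}

\begin{example}
The exponent in \eqref{glob} cannot be increased. For $0<\alpha\le1/2$ let
\[
U=\{0\}\cup\{(1,r,-r^{2\alpha}):0\le r\le1\},\qquad
dX_1=u_1\,ds,\quad dX_2=u_2\,dW,\quad X(0)=0.
\]
Take $g=\psi=0$, $f=u_3$ and $h=c(|x_1|^{1+\alpha}+|x_2|^{1+\alpha})$. Since
$u_1\in\{0,1\}$, H\"older's inequality gives
\[
-\int_0^Tu_3\,ds\le X_1(T)^{1-\alpha}\Big(\int_0^Tu_2^2\,ds\Big)^\alpha
\le X_1(T)^{1+\alpha}+\Big(\int_0^Tu_2^2\,ds\Big)^{(1+\alpha)/2}.
\]
By the Burkholder--Davis--Gundy and Doob inequalities, $J\ge0$ for large $c$. So
$\bu=0$ is optimal. The adjoint processes vanish, and
$\mH(s,u)=-\varrho(s,u)^{2\alpha}$ on $U$.

For $\alpha\ge1/2$ let $U=\{0\}\cup\{(1,r,-r):0\le r\le1\}$. Take
$dX=u_2\,dW$, $X(0)=0$, $\psi=x$, $g=h=0$ and $f=u_3+u_1z$. Then
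$Z(0,s)=u_2(s)$ and $J\equiv0$. At $\bu=0$ the adjoint processes vanish, and
$\mH(s,u)=-\varrho(s,u)$ on $U$. This example uses the first order effect of a
spike on $Z$, which is familiar from \cite{Hu}.
\end{example}

\begin{remark}
If $\sigma$ does not depend on $u$, Theorem \ref{T3}(i) says that $\bu(s)$
minimizes $\mH(s,\cdot)$ over $U$. Then \eqref{cont} holds under (H1) and (H2)
alone. The threshold in Theorem \ref{T2}(ii) is therefore caused by the control
in the diffusion. That theorem also shows that the convergence in Theorem
\ref{T1}(i) need not hold almost everywhere.
\end{remark}

\section{Proofs of the main results}

We assume (H1) and (H2) throughout. Constants $C$ may depend on the problem, on
$\bu$, and on the numbers $R$ and $\kappa$ where these occur. They do not depend
on the perturbed controls, on the gauge, or on $r,\lambda,k,N$.

\subsection{A duality principle}

The two lemmas of this subsection are versions of results in
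\cite{Yong08,SWY,WZ}. We prove them in the form needed below.

\begin{lemma}\label{solv}
System \eqref{adj} has a unique solution with
\[
\E\int\sup_{s\in[t,T]}|\xi(t,s)|^2\,\nu_0(dt)
+\E\int\!\!\int_0^t(|p(t,s)|^2+|q(t,s)|^2)\,ds\,\nu_T(dt)<\infty .
\]
\end{lemma}

\begin{proof}
The process $\xi(0,\cdot)$ solves a linear SDE. For $t>0$, the first equation
determines $\xi(t,\cdot)$ linearly from $\xi(t,t)$, and
$\E\sup_s|\xi(t,s)|^2\le C\E|\xi(t,t)|^2$. The equation for $\xi(s,s)$ is thus
an affine fixed point equation in $L^2_{\mathbb F}$. Its linear part has second
moment at most $C\int_0^s\E|\xi(t,t)|^2dt$ at time $s$. So it is a contraction
for the weight $e^{-\beta s}$ with $\beta$ large.

Now $p(T,T)$ is known. Martingale representation determines $(p,q)(t,\cdot)$
from $p(t,t)$, with $\E\int_0^t(|p|^2+|q|^2)ds\le C\E|p(t,t)|^2$. Moreover,
\[
e^{\beta s}\Big(\int_s^T(|p(t,s)|+|q(t,s)|)\,dt\Big)^2
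\le\frac2\beta\int_s^Te^{\beta t}(|p(t,s)|^2+|q(t,s)|^2)\,dt .
\]
Hence the equation for $p(s,s)$ is a contraction for the weight $e^{\beta s}$
with $\beta$ large.
\end{proof}

Let $\cU_b$ be the set of $u\in\cU_{ad}$ such that $v:=u-\bu$ is bounded. For
$u\in\cU_b$ put $(x,y,z)=(X-\bar X,Y-\bar Y,Z-\bar Z)$. The increments of the
state arguments of the six coefficients are
\begin{gather*}
\delta^b=\delta^\sigma=x(s),\qquad\delta^g=(x(s),y(s),z(t,s)),\qquad
\delta^f=(x(s),y(s),z(0,s)),\\
\delta^\psi=x(T),\qquad\delta^h=(x(T),y(0)).
\end{gather*}
Let $\bar\zeta^F$ be the argument of $F$ along the optimal solution, and set
\[
\phi^F:=F\big(\bar\zeta^F+(\delta^F,v)\big)-F(\bar\zeta^F)
-DF(\bar\zeta^F)(\delta^F,0).
\]
For $\psi$ and $h$ the control component is absent, and we read $v$ and
$\Delta F$ as $0$. For any family $\phi=(\phi^F)$ of this shape, define
\begin{equation}\label{Lfun}
\begin{aligned}
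\mathcal L(\phi):=\E\Big[&\phi^h+\int_0^T\phi^f\,ds
+\int\ip{\xi(t,T)}{\phi^\psi}\,\nu_0(dt)
+\int\!\!\int_t^T\ip{\xi(t,s)}{\phi^g}\,ds\,\nu_0(dt)\\
&+\int\!\!\int_0^t\ip{p(t,s)}{\phi^b}\,ds\,\nu_T(dt)
+\int\!\!\int_0^t\ip{q(t,s)}{\phi^\sigma}\,ds\,\nu_T(dt)\Big].
\end{aligned}
\end{equation}

\begin{lemma}\label{dual}
For $u\in\cU_b$, one has $J(u)-J(\bu)=\mathcal L(\phi)$.
\end{lemma}

\begin{proof}
The increment of $b$ is $b_xx+\phi^b$, and similarly for the other coefficients.
For fixed $t$, let
\begin{equation}\label{yts}
y(t,s):=y(t)-\int_t^s(g_xx+g_yy+g_zz+\phi^g)\,dr+\int_t^sz(t,r)\,dW(r),
\qquad s\in[t,T].
\end{equation}
Then $y(t,T)=\psi_x(t)x(T)+\phi^\psi$. Apply It\^o's formula to
$s\mapsto\ip{\xi(t,s)}{y(t,s)}$. The terms containing $g_z$ cancel, and we get
\begin{align*}
&\E\ip{\xi(t,t)}{y(t)}+\one_{\{t=0\}}\E\int_0^T\ip{f_z}{z(0,s)}\,ds\\
&\qquad=\E\ip{\xi(t,T)}{\psi_xx(T)+\phi^\psi}
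+\E\int_t^T\ip{\xi(t,s)}{g_xx+g_yy+\phi^g}\,ds .
\end{align*}
Conditioning and the It\^o isometry give
\[
\E\ip{p(t,t)}{x(t)}=\E\int_0^t\big[\ip{p(t,s)}{b_xx+\phi^b}
+\ip{q(t,s)}{\sigma_xx+\phi^\sigma}\big]ds .
\]
Integrate the first identity against $\nu_0$ and the second against $\nu_T$, add
them, and insert the diagonal values from \eqref{adj}. By Fubini's theorem, all
terms containing $g_x,g_y,\psi_x,b_x,\sigma_x$ cancel. Since $y(0)$ is
deterministic, what remains is
\[
\E\Big[Dh(\bar\zeta^h)\delta^h+\int_0^TDf(\bar\zeta^f)(\delta^f,0)\,ds\Big]
=\mathcal L(\phi)-\E\Big[\phi^h+\int_0^T\phi^f\,ds\Big].
\]
This is the assertion.
\end{proof}

Let $\mathbb S$ be the disjoint union of the six finite measure spaces over
which the terms of \eqref{Lfun} are integrated, each including the factor
$\Omega$. Families indexed by $F$, such as $\phi$ and $\delta$, are functions on
$\mathbb S$. Let $\Pi$ be the function whose six components are
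$1,\ 1,\ |\xi(t,T)|,\ |\xi(t,s)|,\ |p(t,s)|,\ |q(t,s)|$. Then
\begin{equation}\label{Pi}
\Pi\in L^2(\mathbb S),\qquad|\mathcal L(\phi)|\le\int_{\mathbb S}\Pi\,|\phi| .
\end{equation}

\subsection{Weighted estimates of the remainders}

For $u\in\cU_b$ and $1<\kappa\le2$, put
\begin{gather*}
Q(u):=\Big(\int_0^T|v|\,ds\Big)^2+\int_0^T\varrho(s,u(s))^2ds,\\
\Xi_\kappa(u):=\int|x(t)|^\kappa\,\nu_T(dt)+Q(u)^{\kappa/2},\qquad
S_\kappa(u):=\int_{\mathbb S}\Pi\,|\delta|^\kappa .
\end{gather*}

\begin{lemma}\label{stab}
{\rm(i)} For every finite list $(u^i)$ in $\cU_b$ and $j=1,2$,
\[
\sup_t\E\Big(\sum_i|x^i(t)|^2\Big)^j\le C\,\E\Big(\sum_iQ(u^i)\Big)^j,
\]
where $C$ does not depend on the length of the list.

{\rm(ii)} For $u\in\cU_b$ and $t\le s$,
\[
|y(s)|^\kappa+\E_s\int_s^T|z(t,r)|^\kappa dr\le C\,\E_s\Xi_\kappa(u).
\]
In particular, $\int_{\mathbb S}|\delta|^2\le C\,\E Q(u)$.
\end{lemma}

\begin{proof}
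(i) Each $x^i$ solves a Volterra equation whose coefficients are Lipschitz and
are bounded at $x^i=0$. Picard iteration therefore gives
$\sup_t\E|x^i(t)|^4<\infty$. Let $\mathbf x=(x^i)_i$ and
$\mathbf Q=\sum_iQ(u^i)$. The increments of $b$ and $\sigma$ are bounded by
$L(|x^i|+|v^i|)$ and $L|x^i|+\varrho(s,u^i(s))$, respectively. So the drift part
of $\mathbf x(t)$ has Euclidean norm at most
$L\int_0^t|\mathbf x|\,ds+L\mathbf Q^{1/2}$. Its stochastic integral has
quadratic variation at most $2L^2\int_0^t|\mathbf x|^2ds+2\mathbf Q$. The
Burkholder--Davis--Gundy constants in Euclidean space do not depend on the
dimension. Hence
\[
\E|\mathbf x(t)|^{2j}\le C\,\E\mathbf Q^j+C\int_0^t\E|\mathbf x(s)|^{2j}ds,
\]
and Gronwall's lemma applies.

(ii) The process \eqref{yts} has terminal value bounded by $L|x(T)|$ and
generator bounded by $L(|x|+|y|+|v|+|z|)$. Since $\kappa\le2$, Lemma \ref{bsde}
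gives
\begin{equation}\label{cond}
|y(t,s)|^\kappa+\E_s\int_s^T|z(t,r)|^\kappa dr
\le C\,\E_s\Big[\Xi_\kappa+\int_s^T|y(r)|^\kappa dr\Big].
\end{equation}
Fix $s$ and $B\in\cF_s$. Using \eqref{cond} on the diagonal, we get for
$s'\ge s$
\[
\E[\one_B|y(s')|^\kappa]\le C\,\E[\one_B\Xi_\kappa]
+C\int_{s'}^T\E[\one_B|y(r)|^\kappa]\,dr .
\]
Gronwall's lemma yields $\E_s|y(s')|^\kappa\le C\,\E_s\Xi_\kappa$. Substituting
this in \eqref{cond} proves the estimate. The last assertion follows by taking
$\kappa=2$ and using (i).
\end{proof}

Define nonnegative $\Lambda$, $\Gamma$ and $M$ by
\begin{gather*}
\Lambda(s)^2=1+|\bar\zeta^f(s)|^2+\int_{[0,s]}|\xi(t,s)|^2\nu_0(dt)
+\int_{[s,T]}(|p(t,s)|^2+|q(t,s)|^2)\,\nu_T(dt),\\
\Gamma(t,s)=1+\sup_{r\in[t,s]}|\xi(t,r)|,\qquad
M^2=\int_0^T\Lambda^2ds+\int\Gamma(t,T)^2\,\nu_0(dt).
\end{gather*}
By Lemma \ref{solv}, $\Lambda\in L^2_{\mathbb F}$ and $1\le M\in L^2(\Omega)$.

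\begin{lemma}\label{weight}
{\rm(i)} There is $w\ge0$ in $L^2(\Omega)$ such that $S_2(u)\le\E[wQ(u)]$ for
all $u\in\cU_b$.

{\rm(ii)} Let $u\in\cU_b$ equal $\bu$ on $[0,\tau]$, where $\tau\le T$ is a
stopping time. Suppose that $Q(u)\le\rho^2$ for a constant $\rho\ge0$. Then
\[
S_\kappa(u)\le C\rho^\kappa\,
\E\big[(\E_\tau M^2)^{1/2}\one_{\{\tau<T\}}\big].
\]
\end{lemma}

\begin{proof}
\step1 We show that
\begin{equation}\label{Sk}
S_\kappa(u)\le C\,\E\Big[M\,\Xi_\kappa(u)
+M\Big(\int_0^T|x|^{2\kappa}ds\Big)^{1/2}\Big].
\end{equation}
The terms of $S_\kappa$ containing $x(s)$ are at most
$C\E\int_0^T\Lambda|x|^\kappa ds$, and the Cauchy--Schwarz inequality applies.
Those containing $x(T)$ or $y(0)$ are at most $C\E[M\Xi_\kappa]$, by Lemma
\ref{stab}(ii). By the same lemma, those containing $y(s)$ are at most
\[
C\,\E\int_0^T\Lambda(s)\,\E_s\Xi_\kappa\,ds\le C\,\E[M\Xi_\kappa].
\]
For the terms containing $z$, note that $\Gamma(t,\cdot)$ is adapted, continuous
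and nondecreasing. Integration by parts, optional projection and Lemma
\ref{stab}(ii) give
\begin{align*}
\E\int_t^T\Gamma(t,s)|z(t,s)|^\kappa ds
&=\E\Big[\Gamma(t,t)\int_t^T|z|^\kappa dr
+\int_t^T\Big(\int_s^T|z|^\kappa dr\Big)d_s\Gamma(t,s)\Big]\\
&\le C\,\E[\Gamma(t,T)\,\Xi_\kappa].
\end{align*}
Integration against $\nu_0$ completes the proof of \eqref{Sk}.

\step2 Take $\kappa=2$. In Step 1, keep the term
$\E\int_0^T\Lambda|x|^2ds$ as it stands, and sum over a finite list $(u^i)$. The
Cauchy--Schwarz inequality and Lemma \ref{stab}(i) give
\[
\sum_iS_2(u^i)\le C\,\E\Big[M\sum_i\Xi_2(u^i)
+\int_0^T\Lambda\sum_i|x^i|^2ds\Big]
\le C\Big\|\sum_iQ(u^i)\Big\|_{L^2(\Omega)} .
\]
Now (i) follows from Lemma \ref{factor}.

\step3 In the setting of (ii), locality of the integrals and Gronwall's lemma
show that $x(t)=0$ on $\{t\le\tau\}$. So for $B\in\cF_\tau$, the control
$\bu+\one_Bv$ belongs to $\cU_b$ and has forward increment $\one_Bx$. Applying
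Lemma \ref{stab}(i) to it, we obtain
\[
\E_\tau|x(t)|^4\le C\,\E_\tau Q(u)^2\le C\rho^4\one_{\{\tau<T\}} .
\]
Since $2\kappa\le4$, (ii) follows from \eqref{Sk} and the Cauchy--Schwarz
inequality conditioned on $\cF_\tau$.
\end{proof}

For $N>0$, define a function on $\mathbb S$ and a number in $[0,\infty]$ by
\[
E_N^F:=\sup_\zeta\big(|DF(\bar\zeta^F+\zeta)-DF(\bar\zeta^F)|-N|\zeta|\big),
\qquad e(N):=\|\Pi E_N\|_{L^2(\mathbb S)} .
\]
By the mean value theorem,
\begin{equation}\label{taylor}
|F(\bar\zeta^F+\zeta)-F(\bar\zeta^F)-DF(\bar\zeta^F)\zeta|
\le E_N^F|\zeta|+N|\zeta|^2 .
\end{equation}
Since $DF$ is continuous and has at most linear growth, $E_N\downarrow0$
pointwise as $N\to\infty$. For $N\ge L$ we have
$E_N^F\le2L(1+|\bar\zeta^F|)$ if $F=f,h$, where $\Pi=1$. For the other
coefficients, $E_N^F\le2L$. Dominated convergence gives
\begin{equation}\label{e0}
\lim_{N\to\infty}e(N)=0 .
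\end{equation}
Under (H3), subdividing a segment shows that the increment of $DF$ over a
distance $x>1$ is at most $2L\omega(1)x$. For $0<\rho\le1$, concavity gives
$\omega(x)\le\omega(\rho)(1+x/\rho)$ and $\omega(1)\le\omega(\rho)/\rho$.
Therefore
\begin{equation}\label{e1}
e\big(2L\omega(\rho)/\rho\big)\le C\omega(\rho),\qquad0<\rho\le1,
\quad\text{under (H3)}.
\end{equation}

Finally, set
\[
\Upsilon(s):=\Lambda(s)+\E_sw+(\E_sM^2)^{1/2},\qquad
B_k:=\{\Upsilon\le k\},\quad k=1,2,\dots
\]
The progressively measurable sets $B_k$ increase to a set of full measure.

\begin{lemma}\label{expand}
Let $0<r\le1$, and let $u\in\cU_b$ equal $\bu$ outside a progressively
measurable set $A\subset B_k$.

{\rm(i)} If $|v|\le r$, then for every $N>0$ with $e(N)<\infty$,
\begin{equation}\label{ex1}
\Big|J(u)-J(\bu)-\E\int_0^T\ip{\mH_u}{v}\,ds\Big|
\le C\big(e(N)\,r|A|^{1/2}+Nkr^2|A|\big).
\end{equation}

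{\rm(ii)} If $|v|\le R$, $\varrho(s,u(s))\le r$ and
$\int_0^T\one_A\,ds\le r^2$, then
\begin{equation}\label{ex2}
\Big|J(u)-J(\bu)-\E\int_0^T\mH(s,u(s))\,ds\Big|\le Ckr|A|+\mathcal E(u),
\end{equation}
where
\[
\mathcal E(u):=\int_{\mathbb S}\Pi\,\big|F(\bar\zeta+(\delta,0))-F(\bar\zeta)
-DF(\bar\zeta)(\delta,0)\big| .
\]
Moreover, $\mathcal E(u)$ is bounded by the right side of \eqref{ex1}.
\end{lemma}

\begin{proof}
In both cases $Q(u)\le Cr^2\int_0^T\one_A\,ds$. Lemmas \ref{stab} and
\ref{weight}(i) give
\begin{equation}\label{both}
\int_{\mathbb S}|\delta|^2\le Cr^2|A|,\qquad
S_2(u)\le Cr^2\,\E\int_0^T\one_A\,\E_sw\,ds\le Ckr^2|A| .
\end{equation}

(i) The value of $\mathcal L$ on the family $(F_uv)$ is
$\E\int_0^T\ip{\mH_u}{v}\,ds$. By \eqref{taylor},
\[
|\phi^F-F_uv|\le E_N^F(|\delta^F|+|v|)+N(|\delta^F|^2+|v|^2).
\]
Also
$\int_{\mathbb S}\Pi|v|^2\le C\E\int_0^T\Lambda|v|^2ds\le Ckr^2|A|$. Now
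\eqref{ex1} follows from Lemma \ref{dual}, \eqref{Pi}, \eqref{both} and the
Cauchy--Schwarz inequality.

(ii) The value of $\mathcal L$ on the family $(\Delta F(\cdot,u(s)))$ is
$\E\int_0^T\mH(s,u(s))\,ds$. For $F=\psi,h$, and off $A$ for the other
coefficients, $|\phi^F-\Delta F|$ is the remainder appearing in $\mathcal E(u)$.
On $A$ it is at most $2L|\delta^F|$ for $F=b,\sigma,g$, and at most
$C(\Lambda+R+|\delta^f|)|\delta^f|$ for $F=f$. So the contribution of $A$ is at
most
\[
C\Big(\E\int_0^T\one_A\Lambda^2ds\Big)^{1/2}\|\delta\|_{L^2(\mathbb S)}
+C\|\delta\|^2_{L^2(\mathbb S)}\le Ckr|A| .
\]
This proves \eqref{ex2}. The bound on $\mathcal E(u)$ follows from
\eqref{taylor} and \eqref{both}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\step1 We estimate the level sets of $\theta_r$. Fix $k$, $\lambda>0$ and
$r\in(0,1]$, and let $A=B_k\cap\{\theta_r>\lambda\}$. By Lemma \ref{select}
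there is $u\in\cU_b$, equal to $\bu$ off $A$, with $|v|<r$ and
$\ip{\mH_u}{v}<-\lambda r$ on $A$. Since $J(u)\ge J(\bu)$, \eqref{ex1} gives
\begin{equation}\label{level}
(\lambda-CNkr)\,|A|^{1/2}\le Ce(N).
\end{equation}

\step2 We prove (i). In \eqref{level}, let $r\downarrow0$ and then
$N\to\infty$. By \eqref{e0}, $|A|\to0$. As $k$ and $\lambda$ are arbitrary,
$\theta_r\to0$ in measure. Since $\theta_r\le|\mH_u|$, the convergence also
holds in $L^2$.

The means $n^{-1}\sum_{j\le n}\theta_{2^{-j}}$ thus tend to $0$ in $L^2$, and
hence a.e.\ along a subsequence. Fix a point where this subsequence converges.
Suppose that $v\in T^d_U(\bu(s))$ and $\ip{\mH_u(s)}{v}=-2c<0$. Choose
$\eps\in(0,1]$ with $\eps|\mH_u(s)|\le c$, and an integer $i$ with
$2^i\ge|v|+1$. For $j\in N_\eps(v)$ there are $r\in(2^{-j-1},2^{-j}]$ and
$u\in U$ with $|u-\bu(s)-rv|<\eps r$. Then
\[
|u-\bu(s)|<2^{i-j},\qquad\ip{\mH_u(s)}{\bu(s)-u}\ge cr,
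\]
so $\theta_{2^{i-j}}(s)\ge c\,2^{-i-1}$. These $j$ have positive lower density.
Hence the means have a positive lower limit, which is a contradiction. This
proves \eqref{dens}.

\step3 We prove (ii). Suppose that $|A|>0$ in Step 1, and put
$a=(|A|/T)^{1/2}\in(0,1]$. Use \eqref{level} with $N=2L\omega(ar)/(ar)$. By
\eqref{e1},
\[
\lambda a\le C_1k\,\omega(ar),
\]
where $C_1$ does not depend on $\lambda,r,k$. Take $\lambda=C_1k\eta(r)$. Then
$a\le\mu(r)$ by \eqref{mu}, that is,
\[
\big|B_k\cap\{\theta_r>C_1k\eta(r)\}\big|\le T\mu(r)^2,\qquad0<r\le1 .
\]
Since
\[
\int_{1/2}^1\sum_{j\ge0}\mu(2^{-j}r_0)^2\,\frac{dr_0}{r_0}
=I(\omega,\eta)<\infty,
\]
there is $r_0\in[1/2,1]$ such that $r_j=2^{-j}r_0$ satisfies
$\sum_j\mu(r_j)^2<\infty$. By the Borel--Cantelli lemma, a.e.\ on $B_k$ we have
$\theta_{r_j}\le C_1k\eta(r_j)$ for all large $j$. For $r_{j+1}<r\le r_j$ we
have $\theta_r\le2\theta_{r_j}$ and $\eta(r_j)\le2\eta(r)$. So \eqref{rate}
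holds with $K=4C_1\lceil\Upsilon\rceil$. \qed

\subsection{Proof of Theorem \ref{T2}}

Sufficiency in (i) is Theorem \ref{T1}(ii) for the gauge $c\eta$. For
sufficiency in (ii), take the constant gauges $1/j$. They have
$\mu(r)\le j\omega(r)$, so Theorem \ref{T1}(ii) gives
$\limsup_{r\downarrow0}\theta_r\le K/j$ for every $j$. Thus $\theta_r\to0$ a.e.,
which implies \eqref{cont}.

Necessity rests on the next lemma. As in the textbook example of convergence in
measure without pointwise convergence, the construction sweeps the time interval
repeatedly with short subintervals.

\begin{lemma}\label{counter}
Let $\omega$ be a modulus with $\omega(x)/x\to\infty$ as $x\downarrow0$. Let
$\eta_1,\eta_2,\dots$ be gauges such that $I(\omega,\eta_k)=\infty$ and each
$\eta_k$ is at most $1$ near $0$. Then there are a compact set $U\subset\R^3$
and a convex function $h$ on $\R$ with the following properties. The problem
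\begin{equation}\label{exprob}
X(t)=\int_0^tu_2\,dW,\qquad
J(u)=\E\Big[\int_0^1\big(u_3+9(u_1-s)^2\big)ds+h(X(1))\Big]
\end{equation}
satisfies {\rm(H1)--(H3)} with $T=1$ and $g=\psi=0$. The control
$\bu(s)=(s,0,0)$ is optimal, and $\mH_u=(0,0,1)$. For almost every $s$, there
are infinitely many $k$ such that
\begin{equation}\label{bumps}
\bu(s)+r\,(0,1,-\eta_k(r))\in U\quad
\text{for some }r\in(0,1/k]\text{ with }\eta_k(r)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
\step1 We choose the scales for one sweep. Fix $k$ and $\eps\in(0,1]$. We claim
that there is a finite list of $r_i\in(0,\eps]$ and $a_i\in(0,1/k]$ such that,
with $x_i=a_ir_i$,
\begin{equation}\label{list}
a_i\eta_k(r_i)\le\omega(x_i),\qquad r_i\le a_i^4,\qquad x_{i+1}\le x_i/2,
\qquad1\le\sum_ia_i^2\le2 .
\end{equation}
Let $a(r)=\mu(r)/k$, with $\mu$ formed from $\eta_k$. Let
$\mathcal R=\{r\in(0,\eps]:r\le a(r)^4\}$. On the rest of $(0,\eps]$ we have
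$a(r)^2<\sqrt r$, so $\int_{\mathcal R}a(r)^2r^{-1}dr=\infty$. Split
$\mathcal R$ into the sets
\[
\mathcal R_j=\{r\in\mathcal R:\ 2^{-j-1}<r\,a(r)\le2^{-j}\},\qquad j\ge0 .
\]
If $\mathcal R_j$ is nonempty, its infimum is positive. Choose
$r^{(j)}\in\mathcal R_j$ with $r^{(j)}\le2\inf\mathcal R_j$. Then
\[
\int_{\mathcal R_j}a(r)^2\,\frac{dr}r
\le4^{-j}\int_{r^{(j)}/2}^\infty\frac{dr}{r^3}
=\frac{2\cdot4^{-j}}{(r^{(j)})^2}\le8\,a(r^{(j)})^2 .
\]
So $\sum a(r^{(j)})^2$ diverges over the even or over the odd indices. List the
pairs $(r^{(j)},a(r^{(j)}))$ of that parity in increasing order of $j$. Stop
when the sum of the $a(r^{(j)})^2$ first reaches $1$. In view of \eqref{mu},
this list satisfies \eqref{list}.

\step2 We define $U$. For $k=1,2,\dots$ choose lists
$(r_{k,i},a_{k,i},x_{k,i})_i$ as in Step 1. Let $x_k^-$ and $x_k^+$ be the least
and the greatest $x_{k,i}$. By taking $\eps\le1/k$ small enough at each stage,
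we arrange that $\eta_k(r_{k,i})\le1$ and
\begin{equation}\label{sep}
\omega(x_{k+1}^+)\le\tfrac12\,\omega(x_k^-),\qquad
\frac{\omega(x_{k+1}^+)}{x_{k+1}^+}\ge2\,\frac{\omega(x_k^-)}{x_k^-}.
\end{equation}
For each $k$, place half-open intervals $I_{k,i}$ of length $a_{k,i}^2$ side by
side in the order of $i$, starting at $0$. They cover $[0,1)$ and lie in
$[0,2]$. Let $I'_{k,i}$ be the closed middle third of $I_{k,i}$, and let
$\gamma_{k,i}=r_{k,i}\eta_k(r_{k,i})$. Set
\[
U:=\big([0,2]\times\{(0,0)\}\big)\cup
\bigcup_{k,i}I'_{k,i}\times\{(r_{k,i},-\gamma_{k,i})\}.
\]
This set is compact, because each list is finite and
$\gamma_{k,i}\le r_{k,i}\le1/k$.

Let $r_k(s)$ and $\gamma_k(s)$ be the step functions equal to $r_{k,i}$ and
$\gamma_{k,i}$ on $I_{k,i}$. If $u_1\in I'_{k,i}$ and $s\notin I_{k,i}$, then
$9(u_1-s)^2\ge a_{k,i}^4\ge\gamma_{k,i}$. Consequently
\begin{equation}\label{run}
u_3+9(u_1-s)^2\ge-\sum_k\gamma_k(s)\one_{\{u_2=r_k(s)\}},
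\qquad u\in U,\quad s\in[0,1).
\end{equation}

\step3 We divide the modulus among the sweeps. Put
\[
\omega_k(x):=\min\Big\{\frac{\omega(x_k^-)}{x_k^-}\,x,\ \omega(x),\
\omega(x_k^+)\Big\}.
\]
This concave function is linear on $[0,x_k^-]$, equals $\omega$ on
$[x_k^-,x_k^+]$, and is constant afterwards. So $\pi_k:=-\omega_k''$ is a finite
positive measure on $[x_k^-,x_k^+]$, and
\begin{equation}\label{rep}
\omega_k(x)=\int\min\{x,y\}\,\pi_k(dy).
\end{equation}
Fix $x>0$. By the first inequality in \eqref{sep}, the terms $\omega_k(x)$ with
$x_k^+\le x$ sum to at most $2\omega(x)$. By the second, so do those with
$x_k^-\ge x$. At most one index remains. Hence
\begin{equation}\label{sum}
\sum_k\omega_k\le5\,\omega .
\end{equation}

\step4 We construct a verification function for each sweep. Let
\[
c_k(s):=\int_s^1r_k(t)^2dt,\qquad
V_k(s,x):=\int y\Big(\sqrt{x^2+y^2+c_k(s)}-\sqrt{y^2+c_k(s)}\Big)\pi_k(dy).
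\]
Write $\rho=\sqrt{y^2+c_k(s)}$ and $\vartheta=\rho/\sqrt{x^2+\rho^2}\in(0,1]$.
Except at finitely many $s$,
\[
\partial_sV_k=r_k(s)^2\int\frac{y(1-\vartheta)}{2\rho}\,\pi_k(dy)\ge0,\qquad
\partial_{xx}V_k=\int\frac{y\vartheta^3}{\rho}\,\pi_k(dy)\ge0 .
\]
For $s\in I_{k,i}\cap[0,1]$, \eqref{list} gives
$c_k(s)\le\sum_{j\ge i}x_{k,j}^2\le\frac43x_{k,i}^2$. So
$\rho\le2\max\{y,x_{k,i}\}$. Also $1-\vartheta+\vartheta^3\ge\frac12$ on
$[0,1]$. Using \eqref{rep} and \eqref{list}, we find
\[
\partial_sV_k+\tfrac12r_k(s)^2\partial_{xx}V_k
\ge\frac{r_{k,i}^2}8\int\min\Big\{1,\frac y{x_{k,i}}\Big\}\pi_k(dy)
=\frac{r_{k,i}\,\omega(x_{k,i})}{8a_{k,i}}\ge\frac{\gamma_k(s)}8 .
\]
The derivative $\partial_xV_k$ is bounded, and $V_k(0,0)=0$. For any
$u\in\cU_{ad}$, It\^o's formula therefore gives
\begin{equation}\label{ver}
\E V_k(1,X(1))=\E\int_0^1\big(\partial_sV_k
+\tfrac12u_2^2\,\partial_{xx}V_k\big)ds
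\ge\frac18\,\E\int_0^1\gamma_k(s)\one_{\{u_2(s)=r_k(s)\}}\,ds .
\end{equation}

\step5 We define $h$ and prove optimality. Let $h(x):=8\sum_kV_k(1,x)$. We have
\[
\partial_xV_k(1,x)=\int\frac{xy}{\sqrt{x^2+y^2}}\,\pi_k(dy).
\]
The integrand is $1$-Lipschitz in $x$ and has absolute value at most $y$. So
$|\partial_xV_k(1,\cdot)|\le\omega(x_k^+)$, which is summable by \eqref{sep}.
Thus $h$ is convex and $C^1$, with bounded derivative and $h(0)=h'(0)=0$. By
\eqref{rep} and \eqref{sum},
\[
|h'(x)-h'(x')|\le16\sum_k\omega_k(|x-x'|)\le80\,\omega(|x-x'|).
\]
The running cost has a Lipschitz derivative, and $\sigma$ is linear. So
(H1)--(H3) hold. By \eqref{run} and \eqref{ver}, $J(u)\ge0=J(\bu)$ for all
$u\in\cU_{ad}$. Since $\bar X=0$ and $h'(0)=0$, the adjoint processes vanish.
Hence $\mH_u=(0,0,1)$.

\step6 Property \eqref{bumps} holds whenever $s\in G_k:=\bigcup_iI'_{k,i}$. The
intervals $I_{k,i}$ have length at most $k^{-2}$. So the proportion of any fixed
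subinterval of $[0,1]$ covered by $G_k$ tends to $1/3$. It follows that
$\limsup_kG_k$ covers at least a third of every subinterval. By the Lebesgue
density theorem, it has full measure in $[0,1]$.
\end{proof}

We now prove necessity in Theorem \ref{T2}.

(i) Suppose that $I(\omega,c\eta)=\infty$ for every $c>0$. Then
$\omega(x)/x\to\infty$ as $x\downarrow0$. Indeed, otherwise
$\omega(x)\le Cx$, and $c\eta(r)\ge c\eta(1)r$ would give $\mu=0$ for large $c$.
Apply Lemma \ref{counter} with $\eta_k=k\eta$. The point in \eqref{bumps} lies
at distance less than $2r$ from $\bu(s)$. So for $k\ge2$,
\[
\theta_{2r}(s)\ge\tfrac12k\eta(r)\ge\tfrac14k\eta(2r).
\]
Hence $\limsup_{r\downarrow0}\theta_r(s)/\eta(r)=\infty$ for almost every $s$.

(ii) Suppose that $\int_0^1\omega(r)^2r^{-1}dr=\infty$. Again
$\omega(x)/x\to\infty$. Form $\mu$ from the gauge $1$. If $a:=\omega(r^2)$ lies
in $[r,1]$, then $\omega(ar)\ge a$, so $\mu(r)\ge a$. Thus
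$\omega(r^2)\le\max\{r,\mu(r)\}$ for all small $r$, and $I(\omega,1)=\infty$.
Apply Lemma \ref{counter} with $\eta_k=1$. For almost every $s$, the vector
$v=(0,1,-1)$ belongs to $T^B_U(\bu(s))$, while $\ip{\mH_u(s)}{v}=-1$. \qed

\subsection{Proof of Theorem \ref{T3}}

\step1 We cut the level sets into short pieces. Fix $R>0$, and for $r>0$ put
\[
\Theta_r(s):=\sup\{-\mH(s,u):\ u\in U,\ |u-\bu(s)|<R,\ \varrho(s,u)<r\}.
\]
This is nonnegative and nondecreasing in $r$. It is a.e.\ bounded in $r$,
because $\mH(s,\cdot)$ is continuous.

Fix $k$, $\lambda>0$ and $0<r\le\min\{1,\sqrt T\}$. Let
$A=B_k\cap\{\Theta_r>\lambda\}$. By Lemma \ref{select}, choose $u(s)\in U$ on
$A$ with $|u(s)-\bu(s)|<R$, $\varrho(s,u(s))<r$ and $\mH(s,u(s))<-\lambda$. For
$i\ge0$ define
\[
\chi(s):=\int_0^s\one_A\,dt,\qquad
\tau_i:=\inf\{s:\chi(s)>ir^2\}\wedge T,\qquad
A_i:=A\cap\{\tau_i<s\le\tau_{i+1}\}.
\]
Then $\int_0^T\one_{A_i}\,ds\le r^2$ and $\sum_i|A_i|=|A|$. Let $u^i$ equal $u$
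on $A_i$ and $\bu$ elsewhere. Optimality and \eqref{ex2} give
\begin{equation}\label{piece}
\lambda|A_i|\le Ckr|A_i|+\mathcal E(u^i),\qquad i\ge0 .
\end{equation}

\step2 We prove (i). Use \eqref{piece} with $i=0$ and the bound on $\mathcal E$
in Lemma \ref{expand}(ii). This gives
\[
\big(\lambda-Ck(r+Nr^2)\big)|A_0|^{1/2}\le Ce(N)\,r .
\]
On the other hand, $|A_0|=\E[\chi(T)\wedge r^2]\ge r^2|A|/T$. Letting
$r\downarrow0$ and then $N\to\infty$, we get $|A|\to0$. So $\Theta_r\to0$ in
measure, and by monotonicity a.e. If $u\in U$, $|u-\bu(s)|<R$ and
$\varrho(s,u)=0$, then $-\mH(s,u)\le\Theta_r(s)$ for every $r$. Taking
$R=1,2,\dots$ proves (i).

\step3 We prove (ii). By (H3), the increment of $DF$ over a distance $x$ is at
most $C(x^\alpha+x)$. Hence $\mathcal E\le C(S_{1+\alpha}+S_2)$. The control
$u^i$ equals $\bu$ on $[0,\tau_i]$, and $Q(u^i)\le(R^2+1)r^4$. On
$\{\tau_i<T\}$, the time $\tau_i$ is a limit of times in $A\subset B_k$. By
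continuity, $(\E_{\tau_i}M^2)^{1/2}\le k$ there. Lemma \ref{weight}(ii)
therefore gives
\[
\mathcal E(u^i)\le Ck\,r^{2+2\alpha}\,\Prob(\tau_i<T).
\]
Moreover,
\[
\sum_{i\ge0}\Prob(\tau_i<T)=\sum_{i\ge0}\Prob(\chi(T)>ir^2)\le1+r^{-2}|A| .
\]
Put $\gamma=\min\{2\alpha,1\}$. Summing \eqref{piece} over $i$, we obtain
\[
\lambda|A|\le C_2k\,r^\gamma(|A|+r^2),
\]
where $C_2$ does not depend on $\lambda,r,k$. With $\lambda=2C_2kr^\gamma$ this
reads
\[
\big|B_k\cap\{\Theta_r>2C_2kr^\gamma\}\big|\le r^2 .
\]
By the Borel--Cantelli lemma and the boundedness of $\Theta_r$ in $r$, the
process
\[
K_R:=2\sup_{j\in\mathbb Z}2^{j\gamma}\,\Theta_{2^{-j}}
\]
is finite a.e. Let $u\in U$ satisfy $|u-\bu(s)|<R$ and
$2^{-j-1}\le\varrho(s,u)<2^{-j}$. Then
$-\mH(s,u)\le\Theta_{2^{-j}}(s)\le K_R(s)\varrho(s,u)^\gamma$. The case
$\varrho(s,u)=0$ is (i). \qed

\section{Concluding remark}

For each concave modulus of continuity of the derivatives, Theorem \ref{T2}
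decides which gauges give a pointwise rate in the first order condition, and
whether that condition holds on the contingent cone. The answers are the same
for FBSVIEs as for scalar stochastic differential equations.

The processes $K$ and $K_R$ are only shown to be finite. In particular, Theorem
\ref{T3}(ii) does not identify a correction term as the second order adjoint
process does in \cite{Peng,WY}. It gives no information on a single control
value with $\varrho>0$. We have also not determined the best error in
\eqref{glob} for moduli other than powers.

\begin{thebibliography}{99}\small

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis},
Birkh\"auser, Boston, 1990.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica,
\emph{$L^p$ solutions of backward stochastic differential equations},
Stochastic Process. Appl., 108 (2003), pp. 109--129.

\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang, \emph{First and second order
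necessary conditions for stochastic optimal controls}, J. Differential
Equations, 262 (2017), pp. 3689--3736.

\bibitem{FZ} H. Frankowska and X. Zhang, \emph{Necessary conditions for
stochastic optimal control problems in infinite dimensions}, arXiv:1812.10277.

\bibitem{Ham} Y. Hamaguchi, \emph{Global maximum principle for optimal control
of stochastic Volterra equations with singular kernels: An infinite dimensional
approach}, arXiv:2503.07514.

\bibitem{Hu} M. Hu, \emph{Stochastic global maximum principle for optimization
with recursive utilities}, Probab. Uncertain. Quant. Risk, 2 (2017), article 1.

\bibitem{HJX} M. Hu, S. Ji and X. Xue, \emph{A global stochastic maximum
principle for fully coupled forward-backward stochastic systems}, SIAM J.
Control Optim., 56 (2018), pp. 4309--4335.

\bibitem{HLW} Y. Hu, F. Li and J. Wen, \emph{A global stochastic maximum
principle for forward-backward stochastic control systems with quadratic convex
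generator and unbounded terminal condition}, arXiv:2609.21451.

\bibitem{Li} F. Li, \emph{A global stochastic maximum principle for delayed
forward-backward stochastic control systems}, arXiv:2601.14138.

\bibitem{Mau} B. Maurey, \emph{Th\'eor\`emes de factorisation pour les
op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque, 11
(1974).

\bibitem{MW} P. Mehlitz and G. Wachsmuth, \emph{The limiting normal cone to
pointwise defined sets in Lebesgue spaces}, Set-Valued Var. Anal., 26 (2018),
pp. 449--467.

\bibitem{Peng} S. Peng, \emph{A general stochastic maximum principle for optimal
control problems}, SIAM J. Control Optim., 28 (1990), pp. 966--979.

\bibitem{RdF} J. L. Rubio de Francia, \emph{Factorization theory and $A_p$
weights}, Amer. J. Math., 106 (1984), pp. 533--547.

\bibitem{SWY} Y. Shi, T. Wang and J. Yong, \emph{Optimal control problems of
forward-backward stochastic Volterra integral equations}, Math. Control Relat.
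Fields, 5 (2015), pp. 613--649.

\bibitem{Wang} T. Wang, \emph{Necessary conditions of Pontryagin's type for
general controlled stochastic Volterra integral equations}, ESAIM Control Optim.
Calc. Var., 26 (2020), article 16.

\bibitem{WY} T. Wang and J. Yong, \emph{Spike variations for stochastic Volterra
integral equations}, SIAM J. Control Optim., 61 (2023); arXiv:2205.13486.

\bibitem{WZ} T. Wang and H. Zhang, \emph{Optimal control problems of
forward-backward stochastic Volterra integral equations with closed control
regions}, SIAM J. Control Optim., 55 (2017); arXiv:1602.05661.

\bibitem{Wu} Z. Wu, \emph{A general maximum principle for optimal control of
forward-backward stochastic systems}, Automatica, 49 (2013), pp. 1473--1480.

\bibitem{Xu} W. Xu, \emph{Stochastic maximum principle for optimal control
problem of forward and backward system}, J. Austral. Math. Soc. Ser. B, 37
(1995), pp. 172--185.

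\bibitem{Yong08} J. Yong, \emph{Well-posedness and regularity of backward
stochastic Volterra integral equations}, Probab. Theory Related Fields, 142
(2008), pp. 21--77.

\bibitem{Yong10} J. Yong, \emph{Optimality variational principle for controlled
forward-backward stochastic differential equations with mixed initial-terminal
conditions}, SIAM J. Control Optim., 48 (2010), pp. 4119--4156.

\end{thebibliography}
\end{document}
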